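\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Elementary proofs for the entanglement cost of resource-seizable, pure-loss, and pure-amplifier channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives short, self-contained proofs of both theorems of [Wilde, Phys.\ Rev.\ A \textbf{98}, 042338 (2018)]. The first concerns a channel that can be simulated from a resource state by local operations and classical communication, and from which that state can be recovered in the same way. It says that the sequential and parallel entanglement costs of the channel equal the entanglement cost of the state. The second evaluates both costs for the single-mode pure-loss and pure-amplifier channels, with no constraint on the input energy. I derive the first from the data-processing inequality. Earlier proofs of the second depend on a Gaussian optimality theorem. Here that work is done by the product rule for derivatives and an induction on the degree of a polynomial. Neither proof uses the entanglement of formation or a continuity bound for entropy.
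\end{abstract}

\maketitle

\section{Introduction}

Entanglement theory prices a bipartite state by the number of ebits per copy needed to prepare it, when local operations and classical communication (LOCC) are free \cite{BDSW96,HHT01}. Berta \textit{et al.}\ put a price on a channel $\mathcal{N}$ in the same way, by asking for a simulation of many parallel uses \cite{BBCW13}. Wilde then required the simulation to withstand a discriminator who calls the channel sequentially and adaptively \cite{Wil18}. The resulting costs are written $E_C^{(p)}(\mathcal{N})$ and $E_C(\mathcal{N})$, respectively.

There are two theorems in \cite{Wil18}. The first states that, for a resource-seizable, teleportation-simulable channel, both costs equal that of the resource state. Its proof passes through the regularized entanglement of formation, using the coding theorems of \cite{HHT01,BBCW13,BD11}. The second, and deeper, theorem gives formulas for the pure-loss and pure-amplifier channels. Its proof combines the Gaussian entanglement of formation, an energy-constrained continuity bound, the Koashi--Winter relation, the optimality of Gaussian discord, and the multimode minimum output entropy theorem \cite{GHG15}.

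The second theorem has since been extended to noisy and multimode Gaussian channels, by means of new Gaussian optimality theorems \cite{Ade26,GA26a}. The shortest earlier route to it that I know is due to Gao and Adesso \cite[Theorem~4]{GA26b}, who found the optimal simulation fidelity for any number of uses. They truncate a squeezed teleportation resource to get a protocol, and they probe with bright squeezed states to get a converse. The difficulty of that converse lies in the multimode majorization theorem for amplifiers \cite{MGH14,GHM15}, which they cite. The proof of that theorem in \cite{MGH14,GHM15} factorizes the complementary channel, secures a minimizer of a strictly concave functional, and identifies it by solving a functional equation for characteristic functions. It then passes, by approximation, to all concave functionals and to majorization.

In this paper, I prove both theorems of \cite{Wil18} from the definitions. For the bosonic theorem I follow the outline of \cite{GA26b}, and the main simplification is Lemma~\ref{lem:key}, which establishes the required spectral bound in a few lines. It needs no complementary channel, minimizer, strict concavity, or characterization of coherent states. The lemma is a form of the known majorization theorem, and Remark~\ref{rem:credit} traces the ideas in its proof. For the first theorem my contribution is more modest. I observe that three standard reductions form a cycle at every blocklength, so that no entanglement measure is needed.

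Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:seize} treats resource-seizable channels, Section~\ref{sec:bos} treats the bosonic channels, and Section~\ref{sec:concl} concludes.

\section{Simulation errors and entanglement costs}
\label{sec:defs}

Alice holds the systems labeled by $A$ and Bob those labeled by $B$. Hilbert spaces are separable, and LOCC channels may have continuous classical outcomes, as in \cite{Wil18}. Every LOCC channel is thus a sum or integral of maps with product Kraus operators. Let $\Phi_M$ be a maximally entangled state of Schmidt rank $M$ on $\overline{A}_0\overline{B}_0$.

For a state $\omega_{A'B'}$, let $\varepsilon_\omega(n,M)$ be the infimum of $\frac12\|\omega^{\otimes n}-\widetilde\omega\|_1$ over the states $\widetilde\omega$ that LOCC can prepare from $\Phi_M$.

A \emph{parallel code} for a channel $\mathcal{N}_{A\to B}$ is a channel $\mathcal{P}(\cdot)=\mathcal{S}(\cdot\otimes\Phi_M)$, where $\mathcal{S}_{A^n\overline{A}_0\overline{B}_0\to B^n}$ is LOCC. Its error is $\frac12\|\mathcal{N}^{\otimes n}-\mathcal{P}\|_\Diamond$. Let $\varepsilon^{(p)}_{\mathcal{N}}(n,M)$ be the infimum of this error.

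A \emph{sequential code} starts from $\Phi_M$ and answers the $i$th of $n$ calls with an LOCC channel from $A_i\overline{A}_{i-1}\overline{B}_{i-1}$ to $B_i\overline{A}_i\overline{B}_i$. A \emph{discriminator} prepares a state of $R_1A_1$ and applies arbitrary channels $R_iB_i\to R_{i+1}A_{i+1}$ between calls. It ends with a state of $R_nB_n$, equal to $\rho$ if the calls are answered by $\mathcal{N}$ and to $\tau$ if they are answered by the code. The error of the code is the supremum of $\frac12\|\rho-\tau\|_1$ over discriminators. Let $\varepsilon_{\mathcal{N}}(n,M)$ be the infimum of this error.

In each of the three settings, a rate $r\geq0$ is achievable if, for every $\delta>0$, the optimal error at $M=\lfloor2^{n(r+\delta)}\rfloor$ tends to zero as $n\to\infty$. The infima of the achievable rates are $E_C(\omega)$, $E_C^{(p)}(\mathcal{N})$, and $E_C(\mathcal{N})$.

The $n$ steps of a sequential code compose to a parallel code. A discriminator can test this parallel code by preparing all inputs in advance and storing the outputs. Therefore
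\begin{equation}
\varepsilon^{(p)}_{\mathcal{N}}(n,M)\leq\varepsilon_{\mathcal{N}}(n,M).
\label{eq:par-seq}
\end{equation}

\section{Entanglement cost of resource-seizable channels}
\label{sec:seize}

\begin{definition}[\cite{BDSW96,Wil18}]
A channel $\mathcal{N}_{A\to B}$ is teleportation-simulable with resource state $\omega_{A'B'}$ if
\begin{equation}
\mathcal{N}(\cdot)=\mathcal{T}_{AA'B'\to B}(\cdot\otimes\omega_{A'B'})
\label{eq:tp}
\end{equation}
for an LOCC channel $\mathcal{T}$. It is also resource-seizable if
\begin{equation}
\mathcal{D}_{A''BB''\to A'B'}(\mathcal{N}_{A\to B}(\kappa_{A''AB''}))=\omega_{A'B'}
\label{eq:seize}
\end{equation}
for an LOCC channel $\mathcal{D}$ and a state $\kappa$ that is separable across $A''A:B''$.
\end{definition}

The next proposition is the simulation step of \cite{Wil18}, stated for the errors themselves.

\begin{proposition}
\label{prop:tp}
If \eqref{eq:tp} holds, then $\varepsilon_{\mathcal{N}}(n,M)\leq\varepsilon_\omega(n,M)$ for all $n,M\in\mathbb{N}$.
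\end{proposition}

\begin{proof}
Alice and Bob prepare a state $\widetilde\omega$ of $A'^nB'^n$ from $\Phi_M$, and they answer the $i$th call by applying $\mathcal{T}$ to $A_iA_i'B_i'$. For a fixed discriminator, the final state is $\Gamma(\widetilde\omega)$, where $\Gamma$ is a channel that does not depend on $\widetilde\omega$. By \eqref{eq:tp}, $\Gamma(\omega^{\otimes n})$ is the final state for the actual channel. By data processing, the error is at most $\frac12\|\omega^{\otimes n}-\widetilde\omega\|_1$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{Wil18}}]
\label{thm:seize}
If $\mathcal{N}$ is teleportation-simulable and resource-seizable with resource state $\omega$, then
\begin{equation}
E_C(\mathcal{N})=E_C^{(p)}(\mathcal{N})=E_C(\omega).
\end{equation}
In fact, the three optimal errors coincide for all $n,M\in\mathbb{N}$.
\end{theorem}

\begin{proof}
Let $\mathcal{P}$ be a parallel code. Since $\kappa$ is separable, LOCC can prepare $\mathcal{D}^{\otimes n}(\mathcal{P}(\kappa^{\otimes n}))$ from $\Phi_M$. By \eqref{eq:seize} and data processing,
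\begin{equation}
\|\omega^{\otimes n}-\mathcal{D}^{\otimes n}(\mathcal{P}(\kappa^{\otimes n}))\|_1\leq\|\mathcal{N}^{\otimes n}-\mathcal{P}\|_\Diamond .
\end{equation}
Together with \eqref{eq:par-seq} and Proposition~\ref{prop:tp}, this gives
\begin{equation}
\varepsilon_\omega\leq\varepsilon_{\mathcal{N}}^{(p)}\leq\varepsilon_{\mathcal{N}}\leq\varepsilon_\omega
\end{equation}
at every $(n,M)$. Equal errors have the same achievable rates.
\end{proof}

Running a code on a fixed input in order to prepare a state is a familiar step. It appears, for example, in \cite[Eq.~(39)]{GA26a} for squeezed inputs and in \cite{Fang26} for Bell inputs.

\section{Pure-loss and pure-amplifier channels}
\label{sec:bos}

\subsection{Preliminaries}

The pure-loss channel $\mathcal{L}_\eta$, with $\eta\in(0,1)$, and the pure-amplifier channel $\mathcal{A}_G$, with $G>1$, are given by the respective input-output relations
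\begin{align}
b&=\sqrt{\eta}\,a+\sqrt{1-\eta}\,e,\label{eq:loss}\\
b&=\sqrt{G}\,a+\sqrt{G-1}\,e^\dag,\label{eq:amp}
\end{align}
where the mode $e$ is in the vacuum. Throughout this section, $\mathcal{N}$ is one of these channels, and $t\in(0,1)$ is defined by $t^2=\eta$ or $t^2=1/G$. Let $\hat N$ denote the total photon number. Then $\mathcal{L}_\eta$ has Kraus operators
\begin{equation}
L_k=\sqrt{(1-t^2)^k/k!}\;t^{\hat N}a^k,\qquad k=0,1,\ldots,
\label{eq:kraus}
\end{equation}
and $\mathcal{A}_G$ has Kraus operators $tL_k^\dag$ \cite{ISS11}.

The two-mode squeezed vacuum is
\begin{equation}
|\phi_t\rangle\equiv\sqrt{1-t^2}\sum_{k\geq0}t^k|k\rangle|k\rangle .
\end{equation}
The squared Schmidt coefficients of $\phi_t^{\otimes n}$ are the probabilities $(1-t^2)^nt^{2|\alpha|}$, where $\alpha$ is a string of $n$ nonnegative integers with sum $|\alpha|$. Define
\begin{equation}
q_t(n,M)\equiv\text{the sum of the $M$ largest of these}.
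\end{equation}
The ordering of the strings does not depend on $t$, and so $q_t(n,M)$ is a polynomial in $t$.

\subsection{Upper bound on the simulation error}

It is known that teleportation through $\phi_t$ with a suitable gain realizes $\mathcal{N}$ exactly \cite{PR99,TMF13}. I include the calculation.

\begin{proposition}
\label{prop:upper}
For all $n,M\in\mathbb{N}$, we have that $\varepsilon_{\mathcal{N}}(n,M)\leq\sqrt{1-q_t(n,M)}$.
\end{proposition}

\begin{proof}
Let Alice and Bob share $\phi_t$ in modes $a'$ and $b'$. Alice measures the two commuting quadratures of $a-a'^\dag$, and Bob displaces his mode by $\gamma$ times the outcome. His output is $b=b'+\gamma(a-a'^\dag)$. Each of
\begin{equation}
e_1\equiv\frac{b'-ta'^\dag}{\sqrt{1-t^2}},\qquad e_2\equiv\frac{tb'^\dag-a'}{\sqrt{1-t^2}}
\end{equation}
satisfies $[e_j,e_j^\dag]=1$ and $e_j|\phi_t\rangle=0$, and so it is a mode in the vacuum, independent of the input. The choice $\gamma=t$ gives \eqref{eq:loss} with $e=e_1$, and $\gamma=1/t$ gives \eqref{eq:amp} with $e=e_2$. Hence \eqref{eq:tp} holds with $\omega=\phi_t$.

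Now keep the $M$ largest Schmidt terms of $\phi_t^{\otimes n}$ and normalize, as in \cite{GA26b}. Alice can prepare this state and teleport half of it using $\Phi_M$. Its squared overlap with $\phi_t^{\otimes n}$ is $q_t(n,M)$, so that $\varepsilon_{\phi_t}(n,M)\leq\sqrt{1-q_t(n,M)}$. Proposition~\ref{prop:tp} finishes the proof.
\end{proof}

\subsection{A spectral bound from the product rule}

For a Hilbert--Schmidt operator $K$, let
\begin{equation}
\|K\|_{[M]}\equiv\max_P\|PK\|_2,
\end{equation}
where $P$ ranges over projections of rank at most $M$. This is a norm, and it is no larger than $\|K\|_2$. Its square is the sum of the $M$ largest squared singular values of $K$, and so $\|K^\dag\|_{[M]}=\|K\|_{[M]}$.

Fix $u\in(0,1)$ and $n$ modes $a=(a_1,\ldots,a_n)$. To a complex polynomial $f$ in $n$ variables, associate the operator
\begin{equation}
K_f\equiv u^{\hat N}f(a).
\end{equation}
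It is Hilbert--Schmidt because, in multi-index notation, $\|u^{\hat N}a^\alpha\|_2^2=\sum_\beta u^{2|\beta|}(\alpha+\beta)!/\beta!<\infty$.

\begin{lemma}
\label{lem:key}
For every polynomial $f$ and every $M\in\mathbb{N}$,
\begin{equation}
\|K_f\|_{[M]}^2\leq q_u(n,M)\,\|K_f\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
On finite combinations of number states, we may represent $a_j^\dag$ as multiplication by $x_j$ and $a_j$ as $\partial/\partial x_j$. The product rule then gives the finite sum
\begin{equation}
f(a)f(a)^\dag=\sum_\alpha\frac1{\alpha!}\,[(\partial^\alpha f)(a)]^\dag\,(\partial^\alpha f)(a).
\label{eq:leibniz}
\end{equation}
Multiply on both sides by $u^{\hat N}$ and use $a_ju^{\hat N}=u^{\hat N}ua_j$. With $f_\alpha(z)\equiv(\partial^\alpha f)(uz)$, the result is an identity between bounded operators:
\begin{equation}
K_fK_f^\dag=\sum_\alpha\frac1{\alpha!}\,K_{f_\alpha}^\dag K_{f_\alpha}.
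\label{eq:flip}
\end{equation}
Set $\Delta(f)\equiv\|K_f\|_{[M]}^2-q_u(n,M)\|K_f\|_2^2$. Take the trace of \eqref{eq:flip}, once against an optimal projection for $K_f$ and once against the identity. Since both norms are unchanged by taking adjoints, we find that
\begin{equation}
\Delta(f)\leq\sum_\alpha\frac1{\alpha!}\,\Delta(f_\alpha).
\label{eq:sub}
\end{equation}

We show that $\Delta(f)\leq0$ by induction on the degree. If $f$ is constant, then $K_f$ is a multiple of $u^{\hat N}$, and $\Delta(f)=0$ by the definition of $q_u$. Otherwise, the polynomials $f_\alpha$ with $\alpha\neq0$ have lower degree, and their terms can be dropped from \eqref{eq:sub}. What remains is $\Delta(f)\leq\Delta(f(u\,\cdot))$. Rescaling preserves the degree, so this step can be repeated:
\begin{equation}
\Delta(f)\leq\Delta(f(u^m\,\cdot))\xrightarrow{m\to\infty}\Delta(f(0))=0 .
\end{equation}
The limit holds because the finitely many coefficients of $f(u^m\,\cdot)$ converge to those of the constant $f(0)$.
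\end{proof}

\begin{remark}
\label{rem:credit}
Up to normalization, $K_f^\dag K_f$ is the output of $n$ pure amplifiers of gain $1/(1-u^2)$ for the input $f(a)^\dag|0\rangle$. Lemma~\ref{lem:key} is thus the majorization theorem of \cite{MGH14,GHM15} for these channels and inputs. Identity \eqref{eq:flip} is an algebraic form of the key observation of \cite{GHG15}: attenuating a pure input by the right amount leaves the output spectrum unchanged. That paper also iterates the attenuation toward the vacuum. Restricting to bounded photon number is an idea of Mari \cite[Addendum]{GHM15}. Identity \eqref{eq:leibniz} is classical \cite{NS66}, and Lieb and Solovej combined normal ordering with induction to prove majorization for spin channels \cite{LS14}. The saving here comes from applying \eqref{eq:flip} directly to $\Delta$ and inducting on the degree.
\end{remark}

\subsection{Lower bound on the simulation error}

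The discriminator sends halves of squeezed states and checks whether the result lies in the support of the correct output. (Support projections were used to bound entanglement cost in \cite{WD16}.)

\begin{proposition}
\label{prop:lower}
For all $n,M\in\mathbb{N}$, we have that $\varepsilon^{(p)}_{\mathcal{N}}(n,M)\geq1-q_t(n,M)$.
\end{proposition}

\begin{proof}
Fix a parallel code and $s\in(0,1)$, and set $u=st$. Let $\rho$ and $\sigma$ be the states of $R^nB^n$ that $\mathcal{N}^{\otimes n}$ and the code produce from the input $(\phi_s)_{RA}^{\otimes n}$. Identify a Hilbert--Schmidt operator $X$ with the vector $|X\rangle\equiv\sum_\alpha|\alpha\rangle\otimes X|\alpha\rangle$. The Schmidt rank of $|X\rangle$ is the rank of $X$, and $\langle X|Y\rangle=\Tr\{X^\dag Y\}$.

The input vector is proportional to $|s^{\hat N}\rangle$, and $t^{\hat N}a^\alpha s^{\hat N}=s^{|\alpha|}u^{\hat N}a^\alpha$. By \eqref{eq:kraus}, for the pure-loss channel $\rho$ is therefore a mixture of vectors in the subspace $V\equiv\{|K_f\rangle\}_f$. For the pure amplifier, the same holds with $V\equiv\{|K_f^\dag\rangle\}_f$, since $(a^\dag)^\alpha t^{\hat N}s^{\hat N}=(u^{\hat N}a^\alpha)^\dag$. If $\Pi$ projects onto the closure of $V$, then
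\begin{equation}
\Tr\{\Pi\rho\}=1 .
\end{equation}

Across the cut $R^nA^n\overline{A}_0:\overline{B}_0$, the state $\phi_s^{\otimes n}\otimes\Phi_M$ has Schmidt rank $M$, and product Kraus operators cannot increase this rank. So $\sigma$ is a mixture of unit vectors $|X\rangle$ with $X$ of rank at most $M$. Let $P$ project onto the range of such an $X$. For every unit vector $|K\rangle\in V$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:key} give
\begin{equation}
|\langle X|K\rangle|^2=|\langle X|PK\rangle|^2\leq\|K\|_{[M]}^2\leq q_u(n,M).
\end{equation}
Taking the supremum over $K$ gives $\langle X|\Pi|X\rangle\leq q_u(n,M)$, and averaging gives $\Tr\{\Pi\sigma\}\leq q_u(n,M)$. Thus the error of the code is at least
\begin{equation}
\Tr\{\Pi(\rho-\sigma)\}\geq1-q_{st}(n,M).
\end{equation}
Now let $s\to1$, keeping $n$ and $M$ fixed.
\end{proof}

\subsection{Formulas for the entanglement cost}

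Let $h_2(x)\equiv-x\log_2x-(1-x)\log_2(1-x)$ and $g_2(x)\equiv(x+1)\log_2(x+1)-x\log_2x$.

\begin{theorem}[{\cite[Theorem~2]{Wil18}}]
\label{thm:bos}
For $\eta\in(0,1)$ and $G>1$, and with no constraint on the input energy,
\begin{align}
E_C(\mathcal{L}_\eta)&=E_C^{(p)}(\mathcal{L}_\eta)=\frac{h_2(1-\eta)}{1-\eta},\\
E_C(\mathcal{A}_G)&=E_C^{(p)}(\mathcal{A}_G)=\frac{g_2(G-1)}{G-1}.
\end{align}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:lower} and \eqref{eq:par-seq} give, at every $(n,M)$,
\begin{equation}
1-q_t\leq\varepsilon^{(p)}_{\mathcal{N}}\leq\varepsilon_{\mathcal{N}}\leq\sqrt{1-q_t}.
\label{eq:sandwich}
\end{equation}
The rest is classical source coding. The distribution $(1-t^2)t^{2k}$ has entropy
\begin{equation}
H=\frac{h_2(t^2)}{1-t^2}.
\end{equation}
Fix $\delta>0$. By the law of large numbers, the strings whose probabilities lie between $2^{-n(H+\delta)}$ and $2^{-n(H-\delta)}$ have total probability $1-o(1)$. There are at most $2^{n(H+\delta)}$ of them, so that $q_t\to1$ when $M\geq\lfloor2^{n(H+\delta)}\rfloor$. On the other hand, $q_t\leq M2^{-n(H-\delta)}+o(1)$, so that $q_t\to0$ when $M\leq2^{n(H-2\delta)}$. By \eqref{eq:sandwich}, both costs equal $H$. Substituting $t^2=\eta$ and $t^2=1/G$ gives the two formulas.
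\end{proof}

The proof also shows that the error tends to one at every rate below the cost, which is the strong converse found in \cite{GA26b}.

\section{Conclusion}
\label{sec:concl}

Both theorems of \cite{Wil18} follow from comparing simulation errors at a fixed blocklength. For resource-seizable channels, data processing suffices. For the pure-loss and pure-amplifier channels, the step that earlier required a Gaussian optimality theorem reduces to identity \eqref{eq:flip} and an induction.

The bosonic converse relies on the correct output being confined to a proper subspace. Thermal noise makes that output faithful, and so the argument does not reach the noisy channels treated in \cite{Ade26,GA26a}. It would be interesting to know whether a weighted version of the projection $\Pi$ leads to an equally short proof for them.

\end{document}
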